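# PRINCIPAL COMPONENT METHODS FOR FUNCTIONAL DATA OBSERVED ON A RANDOMLY SHIFTED SCHEDULE

Claude

*Autonomous unpublished manuscript*

Theory for functional principal component analysis concentrates on two sampling plans. Either all $n$ curves are recorded at the same $m$ times, or every time is drawn independently. We study an intermediate plan, in which one schedule of $m$ times is shifted cyclically by an independent uniform amount for each curve. How much is gained from that single random number, and which schedule makes best use of it? We answer these questions for a fixed, separated eigenvalue and its eigenfunction, when the curves are observed with noise and have $r\ge2$ derivatives with bounded fourth moments. With regular spacing, the discretization term in the minimax risk is $m^{-r}$ for the eigenfunction. For the eigenvalue it is $m^{-r-1}$, or $m^{-2r}$ if the curves are periodic. With the best schedule it is $m^{-4r-1}$ for both, and upper and lower bounds agree up to constants. Thus, when $r=2$, root-$n$ estimation of the eigenvalue requires of order $n^{1/6}$ regularly spaced observations per curve, but only $n^{1/18}$ well-placed ones. Sparse rulers, the standard designs for stationary covariances, miss the optimum by a power of $m$. We attain it with an explicit schedule consisting of five regular grids and a set of discrete logarithms.

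## 1. Introduction.

1.1. *Between regular and random sampling.* Hall, Müller and Wang [11] found a sharp contrast between two ways of observing random curves. If the observation times are independent and random, two noisy measurements per subject give root-$n$ consistent estimators of the covariance eigenvalues. If all subjects share a regular grid, no fixed number of measurements gives even consistency. For twice differentiable curves, their root-$n$ result on a grid uses more than $n^{1/4}$ points. They ascribe the contrast to the ability of random times to fall near any point of the interval.

That ability can be supplied without giving up a common protocol. We may fix a schedule $s_1,\ldots,s_m$ and observe subject $i$ at the times $U_i+s_a$ modulo 1, where $U_i$ is uniform. When the $s_a$ are equally spaced, this is systematic sampling with a random start. The general plan arises when subjects enter a seasonal or circadian study at a random phase and then follow a fixed timetable. Every observation time is uniformly distributed, but the covariance is seen only along the lines determined by the lags $s_a-s_b$.

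We determine the effect on principal components. For curves with $r\ge2$ derivatives, under the conditions of Section 2.1, the minimax risk is of order $n^{-1/2}$ plus the entry in the following table. The first and last rows are known results, for related smoothness classes. The middle rows are proved here.

| Sampling plan | Eigenvalue | Eigenfunction |
|---|---|---|
| Common grid | $m^{-r}$ | $m^{-r}$ |
| Shifted regular grid | $m^{-r-1}$ | $m^{-r}$ |
| Shifted sparse ruler | at least $m^{-2r-2}$ | at least $m^{-2r}$ |
| Best shifted schedule | $m^{-4r-1}$ | $(nm)^{-r/(2r+1)}+m^{-4r-1}$ |
| Independent times, $m\ge2$ | $0$ | $(nm)^{-r/(2r+1)}$ |

A sparse ruler is a subset of a regular grid whose lags fill that grid. Since $m$ points have about $m^2$ lags, spreading the lags evenly in this way is the obvious proposal. It is not optimal, for two reasons. First, a grid cannot detect a rapidly oscillating rotation of one principal component into another. Second, on a grid the errors caused by high frequencies can all have the same sign. We remove the first defect by using several grids with irrational offsets, and the second by adding points whose lags have uniformly small Fourier coefficients.

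Common and independent designs were compared, for the mean function, by Cai and Yuan [7]. For principal components on a common grid see Belhakem et al. [4], Bourarach et al. [6] and Holzmann and Wilk [12], the last of whom determine the eigenvalue rate. Belhakem [3] shows, for noiseless curves of low smoothness, that one random grid shared by all subjects is no better than a regular one. Recent results for independent times include those of Zhou, Wei and Yao [22], Yan and Yao [21] and Chang and Hu [8]. Random starts are classical in survey sampling [16] and in quadrature [9]. Sparse rulers and coprime grids have been studied extensively for stationary covariances; see, for example, [10, 20]. We know of no earlier minimax theory for principal components under shifted schedules.

Several of our tools are borrowed. Subtracting an interpolant from a Monte Carlo rule, so as to gain half a power, goes back to Bakhvalov [2]. Related gains for classes with absolutely summable Fourier coefficients appear in [13]. In place of Monte Carlo points we use the sets of Bose and Chowla [5], together with an estimate of Katz [14] that was applied to power sums by Andersson [1]. The separation of frequency bands by interleaved grids is due to Kohlenberg [15].

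## 2. Functional PCA on a shifted schedule.

2.1. *Model.* Let $X_1,\ldots,X_n$ be distributed as a random function $X$ on $\mathscr I=[0,1]$. Put $\mu=E(X)$, $\phi(u,v)=E\{X(u)X(v)\}$ and $\psi=\phi-\mu\otimes\mu$. We identify kernels with operators on $L_2(\mathscr I)$. The eigenvalues of $\psi$ are $\theta_1\ge\theta_2\ge\cdots\ge0$, with orthonormal eigenfunctions $\psi_1,\psi_2,\ldots$.

A *schedule* is any vector $s=(s_1,\ldots,s_m)\in[0,1)^m$. We observe

$$
T_{ia}=U_i+s_a \pmod 1,\qquad Y_{ia}=X_i(T_{ia})+\varepsilon_{ia},
$$

for $1\le i\le n$ and $1\le a\le m$. The $U_i$ are uniform on $\mathscr I$, the errors are identically distributed with mean zero, and all the $X_i$, $U_i$ and $\varepsilon_{ia}$ are independent.

Fix integers $r\ge2$ and $j\ge1$, and constants $L,\gamma>0$. Let $\mathcal P$ be the class of models in which $X$ has $r$ continuous derivatives and

$$
\max_{0\le k\le r}\ \sup_{t\in\mathscr I}E|X^{(k)}(t)|^4\le L^4,\qquad E(\varepsilon^4)\le L^4,\qquad \inf_{k\ne j}|\theta_k-\theta_j|\ge\gamma. \tag{2.1}
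$$

Let $\mathcal P^\circ$ be the subclass in which $X$ extends to a 1-periodic function with $r$ continuous derivatives. Since $\theta_j\ge\gamma$, the equation $\psi\psi_j=\theta_j\psi_j$ shows that $\psi_j$ has $r$ continuous derivatives, bounded uniformly over $\mathcal P$.

Write $\|\cdot\|$ for the $L_2$ norm of a function and for the operator norm of an operator. For $\mathcal Q=\mathcal P$ or $\mathcal P^\circ$, define

$$
\mathcal R_\theta(s,\mathcal Q)=\inf_{\tilde\theta}\sup_{\mathcal Q}E|\tilde\theta-\theta_j|,\qquad
\mathcal R_\psi(s,\mathcal Q)=\inf_{\tilde\psi}\sup_{\mathcal Q}E\|\tilde\psi-\psi_j\|.
$$

The infima are over all estimators, and the sign of $\psi_j$ is always chosen to minimize the distance. Constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $r,j,L$ and $\gamma$. Both risks are bounded, so when constructing estimators we may assume that $m$ and $n$ exceed a constant.

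2.2. *The schedule.* Let $p$ be the largest prime with $6p+4\le m$, so that $p\asymp m$. Put

$$
N=p(p+1),\qquad h=4r+12,\qquad Q=p^h-1,\qquad \vartheta_\ell=\tfrac12+2^{\ell/4}\quad(0\le\ell\le3).
$$

Let $x$ generate the multiplicative group of the field $\mathbb F_{p^h}$, and let ind denote the discrete logarithm to base $x$. The schedule $s^*$ contains the following six blocks, reduced modulo 1:

$$
A=\Big\{\frac ap:0\le a<p\Big\},\qquad
B_\ell=\Big\{\frac b{p+1}-\frac{\vartheta_\ell}N:0\le b\le p\Big\},\qquad
F=\Big\{s_0+\frac{\operatorname{ind}(t-x)}Q:t\in\mathbb F_p\Big\}.
$$

The five grids are disjoint, and $s_0$ is chosen so that $F$ avoids them. Any remaining points are placed arbitrarily and ignored. As $p$ and $p+1$ are coprime, the lags from $B_\ell$ to $A$ run exactly once through $(\vartheta_\ell+\mathbb Z)/N$ modulo 1.

Let $\nu$ be the law of the difference of two distinct points drawn uniformly from $F$. Let $\lambda$ be Lebesgue measure on the circle $\mathbb R/\mathbb Z$, and put $W=\nu-\lambda$. These measures are symmetric.

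2.3. *Estimation.* The lags of $F$ give a crude quadrature rule for integrals of $\phi$. We use the grids to estimate the error of that rule, and subtract it.

Write $e(z)=\exp(2\pi\sqrt{-1}\,z)$. Convolutions are on the circle, identified with $[0,1)$, and $\langle\cdot,\cdot\rangle$ is the integral pairing without conjugation. Lemma 3 below provides a smooth kernel $\kappa(u,t)$ on $\mathscr I\times\mathbb R$. It vanishes unless $|u-t|\le C/N$ and $1/N\le t\le1-1/N$, and it satisfies

$$
|\partial_u^a\partial_t^b\kappa|\lesssim N^{1+a+b}\quad(a,b\le r),\qquad
\frac1N\sum_{t\in(z+\mathbb Z)/N}\kappa(u,t)\,t^k=u^k\quad(0\le k<r,\ z\in\mathbb R). \tag{2.2}
$$

Define linear operators on finite signed measures by

$$
(S_qy)(u)=\int\kappa(u,t)\,e\{qN(u-t)\}\,y(dt),\qquad
D\delta_t=\delta_t-\frac1N\sum_{u\in(t+\mathbb Z/N)\cap[0,1)}\kappa(u,t)\,\delta_u ,
$$

where $q\in\mathbb Z$ and $\delta_t$ is a point mass.

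For $q\ne0$, let $w_q^{-1}$ be the largest of the distances from $q2^{\ell/4}$ to $\mathbb Z$, for $\ell=1,2,3$. Let $\ell(q)$ be the first index attaining it, and put $z_q=e(-q2^{\ell(q)/4})$. Set $c_{q,\ell(q)}=1/(1-z_q)$ and $c_{q0}=-z_q/(1-z_q)$, and let the other two coefficients be zero. Then

$$
\sum_{\ell=0}^3c_{q\ell}=1,\qquad \sum_{\ell=0}^3c_{q\ell}\,e(-q\vartheta_\ell)=0,\qquad |c_{q\ell}|\lesssim w_q. \tag{2.3}
$$

Fix a smooth even function $\varrho$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. For $1\le M\le N$ define

$$
H_\ell=1(\ell=0)\big(D+\tfrac12S_0\big)+\sum_{q\ne0}\varrho(q/M)\,c_{q\ell}\,S_q. \tag{2.4}
$$

These operators are real, because $c_{-q,\ell}=\bar c_{q\ell}$.

Consider one subject, and index its data by the points of the schedule. For a block $S$ put $y_S=|S|^{-1}\sum_{a\in S}Y_a\delta_{T_a}$. Let $\alpha_\ell=H_\ell y_A$, a measure, and $\beta_\ell=S_0y_{B_\ell}$, a bounded function. For bounded Borel functions $g$ and $f$, define the symmetric bilinear form

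$$
Z(g,f)=\sum_{a\ne b\in F}\frac{Y_aY_b\,g(T_a)f(T_b)}{p(p-1)}
-\sum_{\ell=0}^3\big\{\langle\alpha_\ell g,W*(\beta_\ell f)\rangle+\langle\alpha_\ell f,W*(\beta_\ell g)\rangle\big\}. \tag{2.5}
$$

Bars will denote averages over subjects.

Let $\mathcal V$ be the space of piecewise polynomials of degree less than $r$ on $K$ equal cells, where $K\le m^5$. Let $P$ be orthogonal projection onto $\mathcal V$, extended to measures by requiring $\langle Py,g\rangle=\langle y,g\rangle$ for $g\in\mathcal V$. Take

$$
M=\min\{\max(K/N,1),N\}. \tag{2.6}
$$

Let $\hat\phi$ be the operator that has bilinear form $\bar Z$ on $\mathcal V$ and vanishes on $\mathcal V^\perp$. Put $\hat\mu=P\bar y_A$ and $\hat\psi=\hat\phi-\hat\mu\otimes\hat\mu$. Our estimator $\hat\psi_j$ is the $j$th eigenfunction of $\hat\psi$, computed with

$$
K=\big\lfloor\min\{(nm)^{1/(2r+1)},\,n^{1/(2r)},\,m^5\}\big\rfloor. \tag{2.7}
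$$

To estimate $\theta_j$, split the subjects into two halves. From the first half compute a pilot eigenfunction as above, but with $K=\lfloor\min(n^{1/(4r)},m^5)\rfloor$. Let $\mathcal B$ be the set of functions of unit $L_2$ norm whose $C^2$ norm is at most a constant, chosen so that $\psi_j\in\mathcal B$ throughout $\mathcal P$. From a countable dense subset of $\mathcal B$, select $\hat f$ whose distance from the pilot is within $n^{-1}$ of the infimum. Using the second half, and $M=N$, put

$$
\hat\theta_j=\bar Z(\hat f,\hat f)-\langle\bar y_A,\hat f\rangle^2 .
$$

## 3. Theoretical properties.

3.1. *Main theorems.* Define

$$
\delta_\theta=n^{-1/2}+m^{-4r-1},\qquad \delta_\psi=n^{-1/2}+(nm)^{-r/(2r+1)}+m^{-4r-1}.
$$

Our first result does not require periodicity. It is proved in Section 4.

THEOREM 1. *For the schedule $s^*$, and uniformly over $\mathcal P$,*

$$
E|\hat\theta_j-\theta_j|\lesssim\delta_\theta,\qquad E\|\hat\psi_j-\psi_j\|\lesssim\delta_\psi .
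$$

For lower bounds we assume that $L$ exceeds a constant $L_0(r,j,\gamma)$, so that the class leaves room for perturbations.

THEOREM 2. *Let $L\ge L_0$.* (a) *For every schedule $s$ of $m$ points,*

$$
\mathcal R_\theta(s,\mathcal P^\circ)\gtrsim\delta_\theta,\qquad \mathcal R_\psi(s,\mathcal P^\circ)\gtrsim\delta_\psi .
$$

(b) *If all the lags $s_a-s_b$ are multiples of $1/d$, for an integer $d\ge1$, then*

$$
\mathcal R_\theta(s,\mathcal P)\gtrsim d^{-r-1},\qquad \mathcal R_\theta(s,\mathcal P^\circ)\gtrsim d^{-2r},\qquad \mathcal R_\psi(s,\mathcal P^\circ)\gtrsim d^{-r}.
$$

Since $\mathcal P^\circ\subset\mathcal P$, it follows that $\inf_s\mathcal R_\theta\asymp\delta_\theta$ and $\inf_s\mathcal R_\psi\asymp\delta_\psi$ for both classes. One schedule, depending only on $m$ and $r$, attains both rates for all $n$.

3.2. *Discussion.* If $m$ is bounded, no shifted schedule permits uniformly consistent estimation, although each observation time is uniformly distributed. The sparse-data results of [11] therefore depend on randomness of the lags as well as of the times.

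Nevertheless, $m$ need grow only slowly. Root-$n$ estimation of $\theta_j$ is possible, for some schedule, if and only if $m\gtrsim n^{1/(8r+2)}$. The rate $n^{-1/2}+(nm)^{-r/(2r+1)}$ for $\psi_j$, familiar from independent sampling, is attainable if and only if $m\gtrsim n^{r/(8r^2+5r+1)}$. For $r=2$ these thresholds are $n^{1/18}$ and $n^{2/43}$.

A sparse ruler on a grid of $d$ points has $d\le m^2$. By part (b) of Theorem 2, its discretization error exceeds the optimum by a factor of order at least $m^{2r+1}$ for the eigenfunction. For the eigenvalue the factor is at least $m^{2r-1}$, or $m$ when the curves are periodic.

These are statements about orders of magnitude, with $r$ known and $j$ fixed. The constants in Theorem 1 are large, and we make no claim for $s^*$ when $m$ is small. Note also that the supremum in (2.1) lies outside the expectation, so our moment condition is weaker than that of [11].

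3.3. *Proof of Theorem 2.* We shall repeatedly use two standard perturbation bounds. Let $\Delta$ be symmetric and compact, and let $(\theta_j',\psi_j')$ be the $j$th eigenpair of $\psi+\Delta$. Then

$$
\|\psi_j'-\psi_j\|\lesssim\|\Delta\psi_j\|+1(\|\Delta\|>\gamma/2),\qquad
|\theta_j'-\theta_j-\langle\psi_j,\Delta\psi_j\rangle|\lesssim\|\Delta\|^2. \tag{3.1}
$$

They follow from Weyl's inequality and the identities $(\psi+\Delta-\theta_j)\psi_j=\Delta\psi_j$ and $(\theta_j'-\theta_j)\langle\psi_j',\psi_j\rangle=\langle\psi_j',\Delta\psi_j\rangle$.

All processes below are centered and Gaussian, and the errors are standard normal. Put $\theta_k^0=3\gamma(j+2-k)$ for $k\le j+1$, and let $c>0$ be a sufficiently small constant. Let $\mathcal D$ be the set of lags modulo 1, including zero. If two covariances agree whenever $u-v\in\mathcal D$, they give the same distribution for the data. The risk is then at least half the distance between the two targets.

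*The term $m^{-4r-1}$.* Consider the vectors $v\in\mathbb C^{2m^2}$ for which $\sum_kv_k\,e(2k\tau)=0$ at all $\tau\in\mathcal D$. Since $|\mathcal D|\le m^2$, they form a subspace of dimension at least $m^2$. The orthogonal projector onto it has trace at least $m^2$, so one of its diagonal entries, say the $k_0$th, is at least $\frac12$. Let $v$ be the corresponding column. Then $\frac12\le v_{k_0}\le1$ and $\sum|v_k|^2\le1$, whence $\sum|v_k|\le\sqrt2\,m$.

Take the even part of the real part of $\sum_kv_k\,e\{2(k-k_0)\tau\}$. As $\mathcal D=-\mathcal D$, this gives a function

$$
g(\tau)=\sum_{k=0}^{2m^2}b_k\cos(4\pi k\tau),\qquad g=0\text{ on }\mathcal D,\qquad \tfrac12\le b_0\le1,\qquad\sum|b_k|\le\sqrt2\,m .
$$

Write $g=g_+-g_-$ by separating the positive and negative coefficients. Both $g_\pm(u-v)$ are covariances. Let $\chi_k(t)=\sqrt2\cos\{2\pi(2k-1)t\}$ and $f=(1+\chi_j)/\sqrt2$, and define

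$$
\psi^\pm(u,v)=\sum_{k<j}\theta_k^0\chi_k(u)\chi_k(v)+\theta_j^0f(u)f(v)+\epsilon\,g_\pm(u-v),\qquad\epsilon=c\,m^{-4r-1}.
$$

The last term adds at most a constant multiple of $\epsilon\,m^{4r}\sum|b_k|\lesssim c$ to the variance of each derivative of order at most $r$. Hence both models belong to $\mathcal P^\circ$. They are indistinguishable, because $g$ vanishes on $\mathcal D$.

The kernels $g_\pm(u-v)$ contain only even frequencies, so they annihilate every $\chi_k$. The plane spanned by 1 and $\chi_j$ is therefore invariant. On it,

$$
\psi^-=\theta_j^0\,f\otimes f,\qquad \psi^+=\theta_j^0\,f\otimes f+\epsilon b_0\,1\otimes1 .
$$

The $j$th eigenvalues differ by $\epsilon b_0/2+O(\epsilon^2)$, and the angle between the $j$th eigenfunctions is $\epsilon b_0/(2\theta_j^0)+O(\epsilon^2)$. Thus both risks are $\gtrsim m^{-4r-1}$.

*The sampling terms.* Start from $X=\sum_{k\le j+1}(\theta_k^0)^{1/2}\zeta_k\chi_k$, with independent standard normal $\zeta_k$. Change $\theta_j^0$ by $cn^{-1/2}$, or rotate $(\chi_j,\chi_{j+1})$ through that angle. The Kullback–Leibler divergence is $O(c^2)$ even for $n$ complete curves. Hence both risks are $\gtrsim n^{-1/2}$.

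For the remaining term we reveal the scores, as in [11]. Divide $\mathscr I$ into $K=\lceil8(nm)^{1/(2r+1)}\rceil$ equal cells. Inside cell $k$ choose a smooth bump $f_k$ that is orthogonal to $\chi_1,\ldots,\chi_{j+1}$, has $r$ uniformly bounded derivatives, and satisfies $\|f_k\|^2=K^{-2r-1}$. It is obtained by rescaling a suitable unit vector in a fixed $(j+2)$-dimensional space of bumps.

Add $c\,\zeta_j\sum_k\sigma_kf_k$ to $X$, where $\sigma\in\{-1,1\}^K$. The $j$th eigenfunction is then proportional to $(\theta_j^0)^{1/2}\chi_j+c\sum_k\sigma_kf_k$. Each observation time is uniform, so the divergence between any two of these models, with the scores revealed, is at most $2c^2nmK^{-2r}\le2c^2K$. The Varshamov–Gilbert bound and Fano's inequality ([19], Chapter 2) give $\mathcal R_\psi\gtrsim K^{-r}$. This proves (a).

*Part* (b). Replacing $d$ by a fixed multiple, we may assume that it is large. The bound $d^{-2r}$ follows from the first construction, with $g(\tau)=1-\cos(4\pi d\tau)$ and $\epsilon=cd^{-2r}$.

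For the other bounds, start from the covariance $\sum_{k\le j+1}\theta_k^0\,\chi_k\otimes\chi_k$, where the $\chi_k$ are now any fixed smooth orthonormal functions. Put

$$
a=(\theta_j^0)^{1/2}\chi_j,\qquad b=(\theta_{j+1}^0)^{1/2}\chi_{j+1},\qquad w(t)=d^{-r}\sin(2\pi dt).
$$

Replace $(a,b)$ by $(a\cos w+b\sin w,\ b\cos w-a\sin w)$. The new model lies in $\mathcal P$, and in $\mathcal P^\circ$ if the $\chi_k$ are periodic. The covariance changes by

$$
\Delta=(a\otimes a+b\otimes b)\,[\cos\{w(u)-w(v)\}-1]+(b\otimes a-a\otimes b)\sin\{w(u)-w(v)\}.
$$

This vanishes when $u-v\in\mathbb Z/d$, so the two models are indistinguishable. Also $\|\Delta\|\lesssim d^{-r}$.

Let $\Pi$ project onto the orthogonal complement of $\chi_1,\ldots,\chi_{j+1}$. The eigenvalue equation and (3.1) give

$$
\theta_j'\,\Pi\psi_j'=\Pi\Delta\psi_j'=(\theta_j^0)^{1/2}\,\Pi(wb)+O(d^{-2r}).
$$

By the Riemann–Lebesgue lemma, $\|\Pi(wb)\|\asymp d^{-r}$. Taking periodic $\chi_k$, we obtain the bound for $\mathcal R_\psi$.

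Again by (3.1),

$$
\theta_j'-\theta_j^0=2\int wab+O(d^{-2r})=\frac{(ab)(0)-(ab)(1)}{\pi d^{r+1}}+O(d^{-r-2}),
$$

where we have integrated by parts and used $r\ge2$. The numerator is nonzero for $\chi_k(t)=\sqrt2\cos(\pi kt)$. This completes the proof.

3.4. *Regularly spaced observations.* For systematic sampling, the bounds in part (b) of Theorem 2 are attained.

THEOREM 3. *Let $L\ge L_0$ and $s_a=(a-1)/m$. Then*

$$
\mathcal R_\theta(s,\mathcal P)\asymp n^{-1/2}+m^{-r-1},\qquad \mathcal R_\theta(s,\mathcal P^\circ)\asymp n^{-1/2}+m^{-2r},
$$

*and $\mathcal R_\psi\asymp n^{-1/2}+m^{-r}$ for both classes.*

The lower bounds follow from Theorem 2 with $d=m$. For the upper bounds, consider the $2r$ observation times with odd index that are nearest to $t$. Distance is measured on the interval for $\mathcal P$, and on the circle for $\mathcal P^\circ$. Let $\hat X(t)$ be the value at $t$ of the polynomial of degree $2r-1$ that interpolates the data at those times. Define $\check X$ in the same way from the even indices. The nodes are $1/m$-separated and lie within $C/m$ of $t$, so the interpolation weights are bounded.

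Estimate $\psi$ by the symmetrized sample cross-covariance of $\hat X$ and $\check X$. By (2.1), its mean squared Hilbert–Schmidt distance from the population version is $O(n^{-1})$. The measurement errors do not contribute to that population version, since the two sets of indices are disjoint.

Let $\eta$ and $\eta'$ be the interpolation errors in the absence of noise. Their standard deviations are $O(m^{-r})$ uniformly in $t$, by Taylor's theorem. The bias is the symmetric part of

$$
\operatorname{cov}(\eta,X)+\operatorname{cov}(X,\eta')+\operatorname{cov}(\eta,\eta').
$$

It has norm $O(m^{-r})$, which with (3.1) gives the result for $\psi_j$. The last term is $O(m^{-2r})$, and in the first we may replace $\eta$ by $\bar\eta=E(\eta\mid X)$. By (3.1) it remains to bound $\langle\bar\eta,\psi_j\rangle$ in mean square; the argument for $\eta'$ is the same.

Since the shift is uniform, $\bar\eta(t)=\int X(t+z)\,\sigma(dz)$, for a signed measure $\sigma$ on $[-C/m,C/m]$ that does not depend on $t$. This holds for all $t$ in the periodic case, and for $C/m\le t\le1-C/m$ otherwise. The measure $\sigma$ has bounded total variation and annihilates polynomials of degree less than $2r$. Its $k$th Fourier coefficient is therefore $O(|k/m|^{2r})$. In the periodic case it follows that

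$$
|\langle\bar\eta,\psi_j\rangle|\lesssim m^{-2r}\,\|X^{(r)}\|\,\|\psi_j^{(r)}\|.
$$

In the general case the two boundary strips contribute $O(m^{-r-1})$ in root mean square. Elsewhere Taylor's formula gives $\bar\eta(t)=\int X^{(r)}(t+z)\,\varsigma(z)\,dz$, where $\varsigma$ is supported in $[-C/m,C/m]$ and $\int|\varsigma|\lesssim m^{-r}$. Taking $X(t)=t^r$ shows that $\int\varsigma=0$. Let $f$ equal $\psi_j$ on $[C/m,1-C/m]$ and zero elsewhere. Then

$$
\int\bar\eta f=\iint X^{(r)}(t)\,\varsigma(z)\,\{f(t-z)-f(t)\}\,dz\,dt .
$$

As $f$ has bounded variation, $\int|f(t-z)-f(t)|\,dt\lesssim|z|$. By (2.1) and Minkowski's inequality, the root mean square of the last display is $O(m^{-r-1})$. Theorem 3 follows.

## 4. Proof of Theorem 1.

*Step* (i): *Properties of the design.*

LEMMA 1. *Let $\lambda_Q$ be the uniform law on $\mathbb Z/Q$ modulo 1. All Fourier coefficients of $\nu-\lambda_Q$ are $O(m^{-1})$. Moreover, if $1\le k\le p+1$ is an integer and $J$ is an arc of length $|J|\ge1/N$, then*

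$$
\nu\{\tau:k\tau\in J\}\lesssim|J|+m^{-1}. \tag{4.1}
$$

*Proof.* Katz's theorem [14] states that if $\mathbb F_{p^h}=\mathbb F_p(x)$ and $\chi$ is a nontrivial multiplicative character of $\mathbb F_{p^h}$, then $|\sum_{t\in\mathbb F_p}\chi(t-x)|\le(h-1)p^{1/2}$. Hence $|\sum_{a\in F}e(qa)|\le(h-1)p^{1/2}$ unless $Q$ divides $q$. The $q$th Fourier coefficient of $\nu$ is

$$
\frac{|\sum_{a\in F}e(qa)|^2-p}{p(p-1)} .
$$

This equals 1 if $Q$ divides $q$, and is $O(m^{-1})$ otherwise, which proves the first claim.

For (4.1), bound the indicator of $J$ by $C|J|$ times a translated Fejér kernel of degree at most $1/|J|$. The constant term contributes $O(|J|)$. Each of the $O(1/|J|)$ other terms contributes $O(|J|/m)$, because $kN<Q$. $\square$

LEMMA 2. *For $M\ge1$, $\sum_{0<|q|\le M}w_q^2\lesssim M$. Consequently $\sum_{q\ne0}w_q/q^2\lesssim1$ and $\sum_{0<|q|\le M}w_q/|q|\lesssim1+\log M$.*

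*Proof.* A theorem of Perron states that if $1,x_1,\ldots,x_k$ form a basis of a real number field, then $\max_\ell\operatorname{dist}(qx_\ell,\mathbb Z)\ge c\,q^{-1/k}$ for some $c>0$ and all $q\ge1$ ([17], Chapter II). Therefore the points $q(2^{1/4},2^{1/2},2^{3/4})$, for $0\le q\le M$, are $\epsilon$-separated in the three-dimensional torus, with $\epsilon\asymp M^{-1/3}$. At most $O(8^k)$ of them lie within $2^k\epsilon$ of the origin. Summing over dyadic shells,

$$
\sum_{0<|q|\le M}w_q^2\lesssim\sum_{k\ge0:\,2^k\epsilon\le1}8^k(2^k\epsilon)^{-2}\lesssim\epsilon^{-3}.
$$

The other assertions follow from the Cauchy–Schwarz inequality and partial summation. $\square$

LEMMA 3. *A kernel $\kappa$ with the properties stated in Section 2.3 exists.*

*Proof.* We use the construction of Strang and Fix [18]. Convolve $r$ copies of the indicator of $[0,1]$ with a smooth, compactly supported function. Choose the latter so that the result, $\kappa_0$, has integral 1 and vanishing moments of orders $1,\ldots,r-1$. The Fourier transform of $\kappa_0$ vanishes to order $r$ at every nonzero integer. Poisson summation then gives $\sum_{t\in z+\mathbb Z}\kappa_0(u-t)\,t^k=u^k$ for $k<r$.

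Suppose $\kappa_0$ is supported in $[-c_0,c_0]$. Put $u^*=u+(c_0+1)(1-2u)/N$ and

$$
\kappa(u,t)=N\sum_{k<r}\frac{\{N(u-u^*)\}^k}{k!}\,\kappa_0^{(k)}\{N(u^*-t)\}.
$$

The support conditions and derivative bounds are immediate. For a polynomial of degree less than $r$, the sum in (2.2) is its Taylor expansion about $u^*$, evaluated at $u$. $\square$

*Step* (ii): *Decomposition of $X$.* For a random function $a$, put $\|a\|_*=\sup_u\{E|a(u)|^2\}^{1/2}$. Define

$$
(I_zX)(u)=\frac1N\sum_{t\in(z+\mathbb Z)/N}\kappa(u,t)X(t),\qquad \xi_q(u)=\int_0^1(I_zX)(u)\,e(-qz)\,dz .
$$

As a function of $z$, $I_zX$ is 1-periodic. It has $r$ continuous derivatives, because $\kappa(u,\cdot)$ vanishes near the ends of $\mathscr I$. Regarding $X$ as the density of a measure, we have $(DX)(u)=X(u)-(I_{Nu}X)(u)$.

By (2.2), $(I_zX)(u)-X(u)$ is the result of applying $I_z$ to the remainder in the Taylor expansion of $X$ of degree $r-1$ about $u$. On the support of $\kappa(u,\cdot)$, the $k$th derivative of that remainder has root mean square $O(N^{k-r})$. Since $\partial_z=N^{-1}\partial_t$,

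$$
\sup_z\big\|\partial_z^k(I_zX-X)\big\|_*\lesssim N^{-r},\qquad0\le k\le r. \tag{4.2}
$$

Expanding $I_zX$ in its Fourier series and setting $z=Nu$, we obtain

$$
X(u)=\xi_0(u)+(DX)(u)+\sum_{q\ne0}\varrho(q/M)\,e(qNu)\,\xi_q(u)+R(u), \tag{4.3}
$$

where $R(u)=\sum_q\{1-\varrho(q/M)\}\,e(qNu)\,\xi_q(u)$. From (4.2),

$$
\|X-\xi_0\|_*+\|DX\|_*\lesssim N^{-r},\qquad\|\xi_q\|_*\lesssim(N|q|)^{-r}\quad(q\ne0),\qquad\|R\|_*\lesssim(NM)^{-r}. \tag{4.4}
$$

The second bound uses $r$ integrations by parts. For the third, note that multiplication by $\varrho(q/M)$ is convolution in $z$ with a rapidly decreasing kernel of width $1/M$. That kernel has integral 1 and vanishing higher moments, so Taylor's theorem and (4.2) apply.

*Step* (iii): *Bias.* For a kernel $G$ and a finite signed measure $\sigma$ on the circle, write

$$
G_\sigma(g,f)=\iint g(u)f(u-\tau)\,G(u,u-\tau)\,du\,\sigma(d\tau).
$$

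Thus $G_\lambda(g,f)=\langle g,Gf\rangle$ and $(a\otimes b)_\sigma(g,f)=\langle ag,\sigma*(bf)\rangle$. The first sum in (2.5) has mean $\phi_\nu(g,f)$.

Draw $a\in A$ and $b\in B_\ell$ uniformly and independently. By Section 2.2, $z=NT_a$ is uniform modulo 1. Given $z$, the times $T_a$ and $T_b$ are independent, and uniform on $(z+\mathbb Z)/N$ and $(z-\vartheta_\ell+\mathbb Z)/N$ modulo 1, respectively. Errors in different blocks are independent. Hence, by Fubini's theorem, the mean of $\langle(S_qy_A)g,W*(\beta_\ell f)\rangle$ given $X$ is $G_W(g,f)$, with kernel

$$
e(qNu)\int_0^1e(-qz)(I_zX)(u)(I_{z-\vartheta_\ell}X)(v)\,dz=e(qNu)\sum_ke(-k\vartheta_\ell)\,\xi_{q-k}(u)\,\xi_k(v). \tag{4.5}
$$

The operator $D$ moves mass only within a coset of $\mathbb Z/N$, and so leaves $z$ unchanged. The kernel corresponding to $\langle(Dy_A)g,W*(\beta_0f)\rangle$ is therefore

$$
(DX)(u)\,(I_{Nu-\vartheta_0}X)(v)=\sum_ke(kNu-k\vartheta_0)\,(DX)(u)\,\xi_k(v). \tag{4.6}
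$$

Combine these kernels with the weights in (2.4), and call the result $\Gamma$. By (2.3), the terms of (4.5) with $k=q\ne0$ cancel. By (2.3) and (4.3), the terms with $k=0$ add up to $(X-\frac12\xi_0-R)\otimes\xi_0$. Thus

$$
\Gamma=\big(X-\tfrac12\xi_0-R\big)\otimes\xi_0+\Xi ,
$$

where $\Xi$ is a series of products $a\otimes b$ in which neither factor involves $\xi_0$. By (4.4) and Lemma 2, the sum of $\|a\|_*\|b\|_*$ over this series is at most a constant multiple of

$$
N^{-2r}\Big(1+\sum_{q\ne0}w_q\sum_{k\ne0,q}|k|^{-r}|q-k|^{-r}\Big)\lesssim N^{-2r}\Big(1+\sum_{q\ne0}w_q|q|^{-r}\Big)\lesssim N^{-2r}.
$$

Since $W$ is symmetric, we conclude that $EZ(g,f)=\langle g,\phi f\rangle+G_W(g,f)$, where now

$$
G=\phi-E(\Gamma+\Gamma^{\rm T})=E\big\{(X-\xi_0)\otimes(X-\xi_0)+R\otimes\xi_0+\xi_0\otimes R-\Xi-\Xi^{\rm T}\big\}.
$$

Split $W$ into $\nu-\lambda_Q$ and $\lambda_Q-\lambda$. For the first part we use the usual bound for Schur products. Lemma 1 and Parseval's identity give

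$$
|E\langle ag,(\nu-\lambda_Q)*(bf)\rangle|\lesssim m^{-1}E(\|ag\|\,\|bf\|)\le m^{-1}\|a\|_*\|b\|_*\|g\|\,\|f\|.
$$

Applying this to every product in $G$, we bound the first part by a constant multiple of $m^{-1}\{N^{-2r}+(NM)^{-r}\}\|g\|\,\|f\|$.

For each fixed $u$, the second part is the error of a Riemann sum with $Q$ terms. The left-hand sides of (4.5) and (4.6), together with (2.2) and Lemma 2, show that $G$ and its first partial derivatives are $O(NM^2)=O(m^6)$ on $\mathscr I^2$. The second part is therefore $O(m^6Q^{-1}\|g\|\,\|f\|_{BV})$, where $\|f\|_{BV}$ is the supremum norm plus the total variation. As $Q\asymp m^{4r+12}$, we have proved that

$$
|EZ(g,f)-\langle g,\phi f\rangle|\lesssim m^{-4r-1}+m^{-1}(NM)^{-r} \tag{4.7}
$$

whenever $\|g\|=\|f\|=1$ and $\|f\|_{BV}\lesssim m^5$.

*Step* (iv): *Variance.* Let $M$ be given by (2.6), and let $\|f\|_\infty\le1$. We may write $Z(g,f)=\langle\rho_f,g\rangle$, where $\rho_f$ is the signed measure

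$$
\rho_f=\sum_{a\ne b\in F}\frac{Y_aY_bf(T_b)}{p(p-1)}\,\delta_{T_a}-\sum_\ell\big[\alpha_\ell\cdot\{W*(\beta_\ell f)\}+\beta_\ell\cdot\{W*(\alpha_\ell f)\}\big].
$$

We shall show that

$$
E\|P\rho_f\|^2+E\|Py_A\|^2\lesssim1+K/m. \tag{4.8}
$$

Throughout we use Minkowski's inequality and the bound $E(Y_a^2Y_b^2\mid U)\lesssim1$. Let $J_a$ be the closed arc of radius $C/N$ centered at $T_a$, which contains the support of $\kappa(\cdot,T_a)$. Write $\|\cdot\|_1$ for the total variation norm of a measure.

First let $S$ be any block, and suppose that $\rho=\sum_{a\in S}\rho_a$, where $\rho_a$ is carried by $J_a$ and $E\|\rho_a\|_1^2\lesssim m^{-2}$. On each cell, the supremum of a member of $\mathcal V$ is at most $CK^{1/2}$ times its $L_2$ norm there. Hence

$$
E\|P\rho\|^2\lesssim K\,E\sum_{\text{cells}}\{|\rho|(\text{cell})\}^2\lesssim\frac K{m^2}\,\#\Big\{(a,b)\in S^2:\operatorname{dist}(a,b)\le\frac1K+\frac{2C}N\Big\}\lesssim1+\frac Km. \tag{4.9}
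$$

Indeed, the number of such pairs is $O(m+m^2/K)$. This is clear for a grid, and for $F$ it follows from (4.1) with $k=1$. The bound (4.9) covers $y_A$ and the first sum in $\rho_f$.

Now fix $\ell$. For $a\in A$ and $b\in B_\ell$ put $\omega_{ab}=(\nu+\lambda)(J_a-J_b)$, which does not depend on $U$. For fixed $a$ the arcs $J_a-J_b$ are disjoint, and their union has the form $\{\tau:(p+1)\tau\in J\}$ with $|J|\asymp m^{-1}$. The same holds for fixed $b$, with $p$ in place of $p+1$. By (4.1),

$$
\max_a\sum_b\omega_{ab}+\max_b\sum_a\omega_{ab}\lesssim m^{-1}. \tag{4.10}
$$

Write $\alpha_\ell=\sum_aY_a\alpha^a$ and $\beta_\ell=\sum_bY_b\beta^b$, where $\alpha^a=p^{-1}H_\ell\delta_{T_a}$ and $\beta^b=(p+1)^{-1}\kappa(\cdot,T_b)$. These are carried by $J_a$ and $J_b$, and $\|\beta^b\|_\infty\lesssim m$. Split $\alpha^a=\alpha^{a1}+\alpha^{a2}$ according to the two terms of (2.4). By (2.2), Lemma 2 and Parseval's identity on intervals of length $1/N$,

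$$
\|\alpha^{a1}\|_1\lesssim m^{-1},\qquad\|\alpha^{a2}\|^2\lesssim Nm^{-2}\sum_{0<|q|\le2M}w_q^2\lesssim NMm^{-2}.
$$

Let $\alpha$ be either of these two pieces. Consider

$$
\alpha\cdot\{W*(\beta^bf)\}\qquad\text{and}\qquad\beta^b\cdot\{W*(\alpha f)\}. \tag{4.11}
$$

The first is carried by $J_a$ and the second by $J_b$. They involve only the restrictions of $W$ to $J_a-J_b$ and $J_b-J_a$, respectively. By Young's inequality, each has norm at most $Cm\,\omega_{ab}$ times that of $\alpha$, whether we use $\|\cdot\|_1$ or the $L_2$ norm. Multiply by $Y_aY_b$, and sum the first expression over $b$ and the second over $a$. By (4.10), the norm of the resulting piece on each arc is, in root mean square, at most a constant multiple of the bound given above for $\alpha$.

For $\alpha^{a1}$ we may now apply (4.9). The same is true of $\alpha^{a2}$ if $K<N$, because then $M=1$ and $\|\alpha^{a2}\|_1\lesssim N^{-1/2}\|\alpha^{a2}\|\lesssim m^{-1}$. If $K\ge N$, then $NM\le K$ and we use the $L_2$ norm instead. The $O(m)$ arcs belonging to one grid are disjoint, so their total contribution to the mean square is $O(m\cdot K/m^2)$. This proves (4.8).

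*Step* (v): *The eigenfunction.* Put $V=(1+K/m)/n$. Write $\hat\psi-\psi=\Delta_1+\Delta_2$, where $\Delta_1=\hat\phi-E\hat\phi$. The function $P\psi_j$ is bounded. The space $\mathcal V$ has an orthonormal basis of $rK$ functions, each bounded by $CK^{1/2}$. Hence, by (4.8) and the independence of the subjects,

$$
E\|\Delta_1\psi_j\|^2\lesssim V,\qquad E\|\Delta_1\|^2\lesssim K^2V .
$$

Unit vectors of $\mathcal V$ satisfy $\|f\|_{BV}\lesssim K\le m^5$. So (4.7) and (2.6) give $\|E\hat\phi-P\phi P\|\lesssim m^{-4r-1}+K^{-r}$. Also $E\|X-PX\|^2\lesssim K^{-2r}$, whence $\|P\phi P-\phi\|\lesssim K^{-r}$. Finally $E\hat\mu=P\mu$, so that $E\|\hat\mu-\mu\|^2\lesssim V+K^{-2r}$ by (4.8). Together these yield

$$
E\min(\|\Delta_2\|,1)^2\lesssim m^{-8r-2}+K^{-2r}+V .
$$

By (3.1),

$$
\|\hat\psi_j-\psi_j\|\lesssim\|\Delta_1\psi_j\|+\min(\|\Delta_2\|,1)+1(\|\Delta_1\|>\gamma/4).
$$

Using Markov's inequality we deduce that, for every $K\le m^5$,

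$$
E\|\hat\psi_j-\psi_j\|\lesssim m^{-4r-1}+K^{-r}+V^{1/2}+K^2V, \tag{4.12}
$$

$$
E\|\hat\psi_j-\psi_j\|^2\lesssim m^{-8r-2}+K^{-2r}+K^2V. \tag{4.13}
$$

For $K$ as in (2.7), $K^{-r}+V^{1/2}\lesssim\delta_\psi$. Since $r\ge2$,

$$
K^2V=\frac{K^2}n+\frac{K^3}{nm}\le n^{-1/2}+(nm)^{-r/(2r+1)} .
$$

The second assertion of Theorem 1 now follows from (4.12).

*Step* (vi): *The eigenvalue.* The distance from $\hat f$ to $\psi_j$ is at most $n^{-1}$ plus twice the error of the pilot. For the pilot's value of $K$ we have $K^2V\lesssim n^{-5/8}$, so (4.13) gives $E\|\hat f-\psi_j\|^2\lesssim\delta_\theta$. Since $\|\hat f\|=1$,

$$
E|\langle\hat f,\psi\hat f\rangle-\theta_j|=E|\langle\hat f-\psi_j,(\psi-\theta_j)(\hat f-\psi_j)\rangle|\lesssim\delta_\theta. \tag{4.14}
$$

Condition on the first half of the sample, and write $f=\hat f\in\mathcal B$. The variable $\langle y_A,f\rangle$ has mean $\langle\mu,f\rangle$ and bounded variance. Thus $\langle\bar y_A,f\rangle^2$ estimates $\langle\mu,f\rangle^2$ with mean absolute error $O(n^{-1/2})$. By (4.7) with $M=N$, the bias of $\bar Z(f,f)$ as an estimator of $\langle f,\phi f\rangle$ is $O(m^{-4r-1})$. It remains to prove that

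$$
\sup_{f\in\mathcal B}E\{Z(f,f)^2\}\lesssim1. \tag{4.15}
$$

The first sum in (2.5) has bounded second moment. By (4.10), $\sum_{a,b}\omega_{ab}\lesssim1$. So it suffices to show that $\langle\alpha^af,W*(\beta^bf)\rangle$, which is a function of $U$ alone, has root mean square $O(\omega_{ab})$. For $\alpha^{a1}$ this follows from the bound on (4.11). The contribution of $\alpha^{a2}$ is

$$
\frac1N\sum_{q\ne0}\varrho(q/N)\,c_{q\ell}\int_{J_a-J_b}W(d\tau)\int_0^1g_\tau(u)\,e\{qN(u-T_a)\}\,du, \tag{4.16}
$$

where $g_\tau(u)=f(u)\,\kappa(u,T_a)\,f(u-\tau)\,\kappa(u-\tau,T_b)$ is supported in $J_a$.

Suppose that neither $J_a$ nor $J_b$ contains the point 0 of the circle. Then $g_\tau$ is twice continuously differentiable on the circle, and $|g_\tau''|\lesssim N^4$. The inner integral is therefore $O(N/q^2)$, and by Lemma 2 the quantity (4.16) is $O(\omega_{ab})$.

In the contrary case $g_\tau$ may have jumps, but its total variation is $O(N^2)$. The inner integral is then $O(N/|q|)$, and (4.16) is $O(\omega_{ab}\log N)$. This case has probability $O(1/N)$. The root mean square of (4.16) is thus at most a constant multiple of $\omega_{ab}(1+N^{-1/2}\log N)\lesssim\omega_{ab}$, which proves (4.15).

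It follows that $E|\hat\theta_j-\langle\hat f,\psi\hat f\rangle|\lesssim\delta_\theta$. With (4.14), this completes the proof of Theorem 1.
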